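\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathrm{E}}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\att}{\theta_{\mathrm{ATT}}}
\newcommand{\attlu}{\theta_{\mathrm{ATT}}^{\mathrm{LU}}}
\newcommand{\Bias}{\mathrm{Bias}}
\newcommand{\side}{\operatorname{side}}
\newcommand{\vol}{\operatorname{vol}}
\allowdisplaybreaks

\title{\Large An Observable Criterion for Latent Unconfoundedness\\ in Long-Term Policy Evaluation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Latent unconfoundedness (LU) identifies long-term treatment effects from a short experiment and a long observational study. \citet{PS} show that it holds for all selection with imperfect foresight exactly when the short-term outcomes can be inverted for the unobserved traits. We show that this unobservable property is governed by an observable one. For every distribution of traits and shocks, and almost every matrix of loadings on the traits, LU holds whenever the vector of short-term outcomes has a singular distribution. Without singularity, no estimand is valid for almost every production function. Our main theorem is quantitative. Under randomly perturbed loadings, the worst-case bias of the LU estimand is bounded by the overlap between the histogram of the short-term outcomes and its own translates. For every histogram, this bound is attained up to logarithmic factors, and no other estimand improves on LU by more than a factor of two. The result is an identified bracket that needs neither LU, nor equi-confounding, nor a model of measurement error.
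\end{abstract}

\section{Introduction}

Many policies are judged by outcomes that arrive years after any experiment on them has ended. \citet{ACI} showed how a short experiment can correct a long observational study. Their \textit{latent unconfoundedness} (LU) condition says that selection is unrelated to the long-term potential outcome once the short-term potential outcome is held fixed. \citet{Gh} proposed \textit{equi-confounding bias} (ECB) as an alternative. \citet{PS} gave conditions under which the two estimands bracket the effect, provided that one of the two assumptions is exactly true.

Park and Sasaki also asked what makes LU true. In a model without short-term noise, they proved that LU holds for all selection rules with imperfect foresight, and all long-term production functions, if and only if the short-term production function is \textit{invertible in probability}. This leaves the practical question open. Invertibility concerns traits that nobody observes, whose number is unknown, and it can be destroyed by noise. Can the data tell us whether it holds, and how wrong the LU estimand is when it fails?

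We show that they can, in a generic sense. We allow any distribution of traits and shocks, any measurable production function, selection on the shocks, and shocks that persist through the short-term outcomes. We only perturb the loadings of the $k$ short-term outcomes on the traits. There are four results.

First, for almost all loadings, LU holds whenever the short-term outcomes are concentrated on a set of volume zero in $\R^k$. Conversely, if any estimand is valid for almost every production function, then the outcomes must be concentrated in this way (Theorem~\ref{thm:sing}).

Second, the bias can be bounded when they are not. Slide the histogram of the short-term outcomes by a random vector, and record how much it still overlaps itself. A weighted sum of these overlaps bounds the bias of the LU estimand, uniformly over selection rules. For every histogram, the bound is sharp up to logarithmic factors (Theorem~\ref{thm:main}). This is the main result.

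Third, we determine how many outcomes are needed with $d$ traits and errors of size $\sigma$. With $d$ outcomes the bias need not vanish with $\sigma$. With $d+1$ it is of order $\sigma$. With $d+2$ it is of order $\sigma^2$ under smooth selection (Proposition~\ref{prop:rates}).

Fourth, we give a finite-sample confidence interval that does not assume LU and shrinks to a point under singularity (Proposition~\ref{prop:ci}).

The perturbation has substantive content. It says that each trait that matters in the long run has some effect on the short-term outcomes, and that this effect is not finely tuned. Some such condition is unavoidable, since \citet{Ob} shows that the experiment adds nothing in the absence of restrictions. Ours is in the spirit of faithfulness \citep{Meek}, of the generic loadings in \citet{JS}, and of smoothed analysis \citep{ST}.

Other work handles failures of invertibility by restricting the errors. \citet{IKMW} use three groups of short-term outcomes with conditional independence and completeness. \citet{Gh} use an additional proxy, and \citet{VPW} a known error mechanism. \citet{Feng} and \citet{LIH} let the number of measurements grow. The closest economic idea is that of \citet{AM}. In a linear sorting model, they take the low rank of group averages as evidence that these averages control for unobservables. Our mathematical tools come from the theory of projections, and Section~\ref{sec:main} explains what we borrow from it.

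\section{Data Combination under Imperfect Foresight}\label{sec:setup}

\subsection{The Data and the LU Estimand}

Let $W\in\{0,1\}$ be the treatment, $Y_1(w)\in\R^k$ the short-term potential outcomes, and $Y_2(w)\in\R$ the integrable long-term potential outcome. The experiment ($G=E$) records $(W,Y_1)$. The observational study ($G=O$) records $(W,Y_1,Y_2)$. We suppress covariates, and probabilities refer to $G=O$ unless stated otherwise.

\begin{assumption}[Validity of the Experiment]\label{as:valid}
$W\indep (Y_1(0),Y_2(0))\mid G=E$, and $G\indep(Y_1(0),Y_2(0))$.
\end{assumption}

Write $Y=Y_1(0)$. Its distribution is identified from the experimental controls. Let $\pi(Y)=\P(W=1\mid Y)$. When $\P(W=1)>0$ and $\pi(Y)<1$ almost surely, the effect on the treated and its LU estimand are
\[
\att=\frac{\E[Y_2]-\E[Y_2(0)]}{\P(W=1)},\qquad
\attlu=\frac{\E[Y_2]-\E\big[\E[Y_2\mid Y_1,W=0,G=O]\,\big|\,W=0,G=E\big]}{\P(W=1)}.
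\]
They are equal under the LU condition $W\indep Y_2(0)\mid Y$.

\subsection{The Selection Model}

\begin{assumption}[Imperfect Foresight]\label{as:model}
For measurable $f_1,f_2,g$ and a $k\times d$ matrix $B$,
\[
Y=f_1(\alpha,\varepsilon_1)+B\alpha,\qquad Y_2(0)=f_2(\alpha,Y,\varepsilon_2),\qquad W=g(\alpha,\varepsilon_1,\eta),
\]
where $\alpha\in[0,1]^d$ and $(\varepsilon_1,\eta)\indep\varepsilon_2\mid\alpha$.
\end{assumption}

This is the model of \citet{GSW} as used by Park and Sasaki, with two relaxations. The short-term outcomes may depend on $\varepsilon_1$, and the long-term outcome may depend on the short-term outcomes. The vector $\alpha$ collects the traits that matter directly in the long run. The shock $\varepsilon_1$ may have any dimension and may depend on $\alpha$. No relation between $d$ and $k$ is imposed.

We call $f_1$ together with the law of $(\alpha,\varepsilon_1)$ the \textit{baseline}. We call everything else except $B$ the \textit{specification}. It consists of $g$, $f_2$, the conditional laws of $\eta$ and $\varepsilon_2$, and the treated potential outcomes.

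\begin{assumption}[Generic Loadings]\label{as:gen}
The entries of $B$ are independent and uniform on $[-\tau,\tau]$, where $0<\tau\le1$. They are drawn once for the whole population, after the baseline is fixed.
\end{assumption}

The specification may depend on $B$ in any way. We write $\P_B$ and $\E_B$ for averages over $B$, while $\P$ and $\E$ hold $B$ fixed. Throughout, $|\cdot|$ is the maximum norm. We use Assumption~\ref{as:gen} in upper bounds only through
\begin{equation}\label{eq:ball}
|Bu|\le d|u|,\qquad \P_B(|c+Bu|\le t)\le\Big(\frac{t}{\tau|u|}\Big)^k\qquad(c\in\R^k,\ u\ne0).
\end{equation}
The second inequality follows by conditioning on all columns of $B$ except one that multiplies a largest coordinate of $u$.

\subsection{The Worst-Case Bias}

Let $s(\alpha,Y)=\P(W=1\mid\alpha,Y)$ and $m(\alpha,Y)=\E[Y_2(0)\mid\alpha,Y]$. We consider two classes of specifications.
\begin{itemize}
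\item $\mathcal C_1$ (arbitrary selection): $Y_2(0)\in[0,1]$, $s\in[\frac14,\frac34]$, and $m(\cdot,y)$ is $1$-Lipschitz for each $y$.
\item $\mathcal C_2$ (smooth selection): in addition, $s(\cdot,y)$ is $1$-Lipschitz for each $y$.
\end{itemize}
Other numerical bounds would only change constants. For $q\in\{1,2\}$, define
\[
\Bias_q=\sup_{\mathcal C_q}|\attlu-\att|,\qquad V_q=\E|\alpha-\alpha'|^q,
\]
where $\alpha'$ is a conditionally independent copy of $\alpha$ given $Y$. Thus $V_q=0$ exactly when $\alpha$ is almost surely a function of $Y$. This is invertibility in probability.

\begin{proposition}[Bias and Invertibility]\label{prop:red}
Under Assumptions~\ref{as:valid} and \ref{as:model}, the following hold for every baseline and every $B$.
\begin{enumerate}
\item[(i)] $V_q/(8d)\le\Bias_q\le8V_q$. LU holds for every specification if and only if $V_q=0$.
\item[(ii)] Every functional of the observed distribution has worst-case error at least $\Bias_q/2$ over $\mathcal C_q$. This is so even if the functional may depend on the baseline and on $B$.
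\end{enumerate}
\end{proposition}

\noindent
Appendix~\ref{ap:red} gives the proof. Part (i) is a quantitative form of the characterization of Park and Sasaki. Part (ii) applies in particular to the ECB estimand. It remains to learn about $V_q$ without observing $\alpha$.

\section{The Main Result: An Observable Bound on Confounding}\label{sec:main}

A distribution on $\R^k$ is \textit{singular} if it gives probability one to a set of Lebesgue measure zero.

The converse in our first theorem needs nonlinear perturbations. List all pairs $(A_j,A_j')$ of disjoint closed rational cubes in $\R^d$. Choose smooth, compactly supported functions $\psi_j$ that equal $1$ on $A_j$ and $0$ on $A_j'$. Let $\xi_j\sim N(0,c_j^2I_k)$ be independent of each other and of $B$. Here the $c_j>0$ are so small that $\sum_j\xi_j\psi_j$ converges almost surely, with all its derivatives.

\begin{theorem}[Singularity]\label{thm:sing}
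Suppose that Assumptions~\ref{as:valid}--\ref{as:gen} hold, and fix any baseline.
\begin{enumerate}
\item[(i)] For almost every $B$, the following is true. For every Lebesgue null set $\mathcal N\subset\R^k$, we have $\P(\alpha\ne\alpha',\,Y\in\mathcal N)=0$. In particular, if the law of $Y$ is singular, then LU holds for every specification.
\item[(ii)] Suppose that $\alpha$ has no atoms, and add $\sum_j\xi_j\psi_j(\alpha)$ to $f_1$. The following are equivalent.
\begin{enumerate}
\item[(a)] For almost every $(B,\xi)$, the law of $Y$ is singular.
\item[(b)] For almost every $(B,\xi)$, LU holds for every specification.
\item[(c)] For almost every $(B,\xi)$, some functional of the observed distribution equals $\att$ throughout $\mathcal C_1$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\noindent
Appendix~\ref{ap:sing} gives the proof.

Real outcomes are at best nearly singular, so we need a measure of nearness. For a density $p$ on $\R^k$, define its \textit{self-overlap} at the shift $v$ and at the scale $r$ by
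\[
o_p(v)=\int\min\{p(y),p(y+v)\}\,dy,\qquad O_p(r)=\frac1{(2r)^k}\int_{|v|\le r}o_p(v)\,dv .
\]
Fix a resolution $h=2^{-J}$, where $J\ge1$ is an integer, and put
\[
S_q(p)=\sum_{j=0}^{J-1}2^{-jq}\,O_p(2^{-j}).
\]
Roughly, $S_1(p)$ is the distance by which $p$ can slide before it separates from itself.

A \textit{histogram} is a density that is constant on each cell of the grid of mesh $h$. Let $p_h$ be the histogram with the same cell probabilities as $Y$. It is identified from the experimental controls alone.

\begin{theorem}[Self-Overlap Bracket]\label{thm:main}
Suppose that Assumptions~\ref{as:valid}--\ref{as:gen} hold, and let $q\in\{1,2\}$. There is a constant $C$, depending only on $(k,d,\tau)$, with the following properties.
\begin{enumerate}
\item[(i)] For every baseline, $\ \E_B[\Bias_q]\le CJ^2\,\E_B[S_q(p_h)]$.
\item[(ii)] For every baseline and every $\gamma\in(0,1)$, with $\P_B$-probability at least $1-\gamma$,
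\[
\attlu-C\gamma^{-3}J^2S_q(p_h)\ \le\ \att\ \le\ \attlu+C\gamma^{-3}J^2S_q(p_h)
\]
holds simultaneously for all specifications in $\mathcal C_q$.
\item[(iii)] For every histogram $p$, there is a baseline such that, for every $B$, the law of $Y$ is an equal mixture of $p$ and a translate of $p$. Its histogram satisfies $S_q(p)/2\le S_q(p_h)\le CS_q(p)$, and
\[
\E_B[\Bias_q]\ge\frac{S_q(p)}{CJ}.
\]
\end{enumerate}
\end{theorem}

\noindent
Appendix~\ref{ap:main} gives the proof. The idea is as follows. Take two groups whose traits differ by $r$. Perturbing the loadings moves their outcomes relative to each other by about $\tau r$. If the groups still cannot be told apart, their outcomes must fill space at that scale, and this shows in the histogram. The difficulty is that, with a continuum of traits, the outcomes within each group are rearranged as well.

\bigskip\noindent
{\bf Implications of Theorems~\ref{thm:sing} and \ref{thm:main}:}
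Evidence for LU can come from the short-term experiment itself, with no held-out long-term outcome. The researcher does not need to separate traits from noise. One event of probability $1-\gamma$ covers all selection rules and all long-term outcomes in the class. By part (iii) and Proposition~\ref{prop:red}(ii), no other estimand improves the bound in part (i) by more than a factor of order $J^3$, whatever the shape of the histogram.

The probability $1-\gamma$ refers to the loadings, and $\tau$ acts as a sensitivity parameter. A trait that has no short-term effect for structural reasons violates Assumption~\ref{as:gen}. So does singularity that is built into the data, for example by listing a total next to its components. Rounding is another such case, but it is easy to accommodate. Parts (i) and (ii) of Theorem~\ref{thm:main} hold, with the same proof, when the short-term outcome is the grid cell containing $Y$.

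\medskip\noindent
{\bf Contributions of Theorems~\ref{thm:sing} and \ref{thm:main} to the Literature:}
Generic maps are known to be almost surely injective when the \textit{latent} distribution has dimension below $k$ \citep{ABDKR,BGS20}. Generic maps also preserve such dimensions \citep{HK}. These facts already suggest Theorem~\ref{thm:sing}(i) when the observed dimension is below $k$. \citet{Tasso} links singular projections to almost sure injectivity for measures whose slices are atomic. Our proof of Theorem~\ref{thm:sing}(i) is a short variant of the classical $L^2$ argument for projections, and Theorem~\ref{thm:main} also uses Frostman's construction. See \citet[Chapters 8--9]{Mat} for both.

To our knowledge, Theorem~\ref{thm:main} is new. It bounds the failure of invertibility by a functional of the \textit{observed} law alone. It holds for all latent distributions, and it has a converse for each histogram.

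\section{Characterizing the Required Number of Outcomes}\label{sec:number}

Park and Sasaki recommend that there be at least as many short-term outcomes as traits. We now make this count precise in two models.

\subsection{A Model with Few Shocks}

\begin{corollary}\label{cor:few}
Under Assumptions~\ref{as:valid}--\ref{as:gen}, let $f_1=f(\alpha,\zeta)+U$, where $\varepsilon_1=(\zeta,U)$, $\zeta\in\R^{d_\zeta}$, and $f$ is locally Lipschitz. Suppose that $U$ has at most $d_U$ nonzero coordinates. If $k>d+d_\zeta+d_U$, then for almost every $B$, LU holds for every specification.
\end{corollary}

Indeed, $Y$ lies in finitely many locally Lipschitz images of $\R^{d+d_\zeta+d_U}$, so its law is singular. No monotonicity is needed. The errors $U$ may be large, may hit different outcomes for different people, and may drive selection.

For example, suppose that an experiment records $k_0$ outcomes per period, driven by $d_0<k_0$ new shocks per period. Then LU generically removes $d$ persistent confounders once the experiment lasts more than $d/(k_0-d_0)$ periods. This parallels the generic invertibility of singular linear time series \citep{AD}.

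\subsection{A Model with Small Errors}

Now let every outcome carry an error:
\begin{equation}\label{eq:small}
Y=F(\alpha)+\sigma U,\qquad F(a)=f(a)+Ba,\qquad f\in C^2(\R^d),\qquad \E|U|^2<\infty .
\end{equation}
The error $U$ is any function of $(\alpha,\varepsilon_1)$. Small $\sigma$ is natural when outcomes are averages over many items or over the members of a group.

Say that $F$ \textit{crosses itself} if $F(a)=F(a')$ at distinct interior points $a,a'$ of the cube, where both derivatives have rank $d$ and their ranges together span $\R^k$. A fold gives an example for $k=d$, and a loop gives one for $k=d+1$. The property survives all $C^1$-small perturbations.

\begin{proposition}[Exact Order of the Bias]\label{prop:rates}
Suppose that Assumptions~\ref{as:valid}--\ref{as:gen} and \eqref{eq:small} hold. The following bounds hold as $\sigma\to0$, with constants that do not depend on $\sigma$ or $h$.
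\begin{enumerate}
\item[(i)] If $k>d$, then $\E_B[\Bias_q]\lesssim\sigma^{\min\{q,k-d\}}$.
\item[(ii)] If $k>d$ and $h\le\sigma$, then $\E_B[S_q(p_h)]\lesssim\sigma^{\min\{q,k-d\}}\log(1/\sigma)$.
\item[(iii)] Let $\alpha$ be uniform and let $U$ be an independent standard normal vector. For each $B$, we have $\Bias_q\gtrsim\sigma^q$. If $k<d$, then $\Bias_q\gtrsim1$. If $k\in\{d,d+1\}$ and $F$ crosses itself, then $\Bias_q\gtrsim\sigma^{k-d}$.
\end{enumerate}
\end{proposition}

\noindent
Appendix~\ref{ap:rates} gives the proof. The exponent $k-d$, and the covering argument behind it, appear in work on prediction from embeddings with self-intersections \citep{SSOY,BGS24}. The table collects the worst-case orders.

\begin{center}
\begin{tabular}{|l|c|c|}
\hline
Number of outcomes & Arbitrary selection & Smooth selection\\
\hline
$k\le d$ & $1$ & $1$\\
$k=d+1$ & $\sigma$ & $\sigma$\\
$k\ge d+2$ & $\sigma$ & $\sigma^2$\\
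\hline
\end{tabular}
\end{center}

By part (ii), the bracket of Theorem~\ref{thm:main} attains these orders up to logarithmic factors. This does not require knowledge of $f$ or $\sigma$. One applies Theorem~\ref{thm:main}(ii) at level $\gamma/(J(J+1))$ for each $J$ and intersects the brackets.

\section{Inference without Assuming LU}\label{sec:ci}

We have not optimized the constant in Theorem~\ref{thm:main}. A cruder argument gives an interval with explicit constants. We state it for $\E[Y_2(0)]$, the only counterfactual term in $\att$.

Take independent random samples of $n$ experimental controls and $N$ observational units. Match each control $i$ to an untreated observational unit $j(i)$ that is nearest in $Y_1$. Let $D_i$ be the distance between them, and let $N_j$ be the number of times unit $j$ is used. For $u\in\{\frac12,\frac14,\dots\}$, put $\lambda_u=\tau^{-1}(3N/(\gamma u^2))^{1/k}$. Define
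\[
H=\sqrt{\frac{\log(6/\gamma)}2}\Bigg(\frac1{\sqrt n}+\frac{(\sum_jN_j^2)^{1/2}}n\Bigg)
+\inf_u\Bigg\{u+\frac1n\sum_{i=1}^n\min\{1,L(1+\lambda_u)D_i\}\Bigg\}.
\]

\begin{proposition}[Confidence Interval]\label{prop:ci}
Suppose that Assumptions~\ref{as:valid}--\ref{as:gen} hold, with a specification that depends measurably on $B$. Let $Y_2(0)\in[0,1]$ and $|m(a,y)-m(a',y')|\le L(|a-a'|+|y-y'|)$. Then the interval $n^{-1}\sum_iY_{2,j(i)}\pm H$, taken to be $[0,1]$ if no observational unit is untreated, contains $\E[Y_2(0)]$ with probability at least $1-\gamma$ over $B$ and the samples.

Moreover, fix any $B$ at which the law of $Y$ is singular and atomless and $\pi(Y)<1$ almost surely. Then $H\to0$ in probability as $n,N\to\infty$.
\end{proposition}

\noindent
Appendix~\ref{ap:ci} gives the proof.

\section{Summary}

Under imperfect foresight, the worst-case error of the best estimand is determined by how much the traits vary among people with the same short-term outcomes. We have shown that, for generic loadings, this hidden variation leaves a trace in the distribution of those outcomes. It vanishes when the distribution is singular. In general it is bounded by the distribution's self-overlap, and the bound is sharp up to logarithms.

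The results favor keeping several related outcomes separate instead of averaging them into an index. They say little about a single smoothly distributed score, such as the one in the application of Park and Sasaki, because such a score overlaps its translates heavily. Whether the logarithmic factors can be removed remains open.

\appendix
\section*{Appendix}
\section{Mathematical Proofs}

\subsection{Proof of Proposition~\ref{prop:red}}\label{ap:red}

\begin{proof}
(i) Assumption~\ref{as:model} gives $W\indep Y_2(0)\mid(\alpha,Y)$. Hence
\[
\E[Y_2\mid Y,W=0]=\frac{\E[(1-s)m\mid Y]}{1-\pi(Y)}=\E[m\mid Y]-\frac{\operatorname{Cov}(s,m\mid Y)}{1-\pi(Y)},
\]
and therefore
\begin{equation}\label{eq:bias}
\attlu-\att=\E\left[\frac{\operatorname{Cov}(s,m\mid Y)}{(1-\pi(Y))\,\P(W=1)}\right].
\end{equation}
In $\mathcal C_q$, the denominator lies in $[\frac1{16},1]$. The covariance equals
\[
\tfrac12\E\big[\{s(\alpha,Y)-s(\alpha',Y)\}\{m(\alpha,Y)-m(\alpha',Y)\}\mid Y\big].
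\]
This proves $\Bias_q\le8V_q$.

For the lower bound, choose a coordinate $j$ with $\E|\alpha_j-\alpha_j'|^q\ge V_q/d$, and let $Y_2(0)=\alpha_j$. Any function $s$ can be implemented with an independent uniform $\eta$. For $q=2$, take $s=\frac14+\frac12\alpha_j$. The covariance is then $\frac14\E[|\alpha_j-\alpha_j'|^2\mid Y]$. For $q=1$, take $s=\frac12+\frac14\operatorname{sign}(\alpha_j-\E[\alpha_j\mid Y])$. The covariance is then
\[
\tfrac14\E\big[|\alpha_j-\E[\alpha_j\mid Y]|\,\big|\,Y\big]\ge\tfrac18\E[|\alpha_j-\alpha_j'|\mid Y].
\]
In both cases \eqref{eq:bias} gives $\Bias_q\ge V_q/(8d)$. In particular, LU fails for some specification if $V_q>0$. If $V_q=0$, conditioning on $(\alpha,Y)$ is the same as conditioning on $Y$, so LU holds.

(ii) Start from a specification in $\mathcal C_q$. Keep $W$ and the treated outcomes. Redraw $Y_2(0)$ from the law of $Y_2$ given $(Y,W=0)$, using independent randomness. The new $m$ does not depend on $\alpha$, so the new specification lies in $\mathcal C_q$. It has the same observed distribution, and its true effect is $\attlu$. Any functional therefore errs by at least $|\attlu-\att|/2$ under one of the two specifications.
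\end{proof}

\subsection{Proof of Theorem~\ref{thm:sing}}\label{ap:sing}

\begin{proof}
Let $\nu$ be the law of $Y$, and write $\nu_A=\P(Y\in\cdot\,,\alpha\in A)$.

(i) Fix disjoint closed rational cubes $A,A'$ at distance $\delta>0$, and put
\[
X_t=t^{-k}(\nu_A\otimes\nu_{A'})\{(y,y'):|y-y'|\le t\}.
\]
By \eqref{eq:ball} and Fubini's theorem, $\E_BX_t\le(\tau\delta)^{-k}$. By Fatou's lemma, $\liminf_iX_{1/i}<\infty$ for almost every $B$.

Fix such a $B$, and let $\rho$ be the largest measure below both $\nu_A$ and $\nu_{A'}$. Fatou's lemma again gives
\[
\int\liminf_{t\to0}t^{-k}\rho\{y':|y'-y|\le t\}\,\rho(dy)\le\liminf_iX_{1/i}<\infty .
\]
A finite measure whose lower density is finite almost everywhere with respect to itself is absolutely continuous \citep[Theorem 2.12]{Mat}. Hence $\rho(\mathcal N)=0$ for every Lebesgue null set $\mathcal N$. On the other hand,
\[
\frac{d\rho}{d\nu}(y)=\min\{\P(\alpha\in A\mid Y=y),\ \P(\alpha\in A'\mid Y=y)\}.
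\]
So this minimum vanishes for $\nu$-almost every $y\in\mathcal N$. There are countably many pairs $(A,A')$, and any law other than a point mass charges both cubes of some pair. Thus the conditional law of $\alpha$ is a point mass for $\nu$-almost every $y\in\mathcal N$. The statement about LU follows from Proposition~\ref{prop:red}.

(ii) By Proposition~\ref{prop:red}, both (b) and (c) say that $V_1=0$ almost surely. Part (i), applied conditionally on $\xi$, shows that (a) implies (b).

Suppose that (a) fails. When $\nu$ is not singular, let $\mathcal N$ be a null set that carries its singular part. The measure $\P(\alpha\in\cdot\,,Y\notin\mathcal N)$ is nonzero and atomless, so it charges both cubes of some pair. Hence, for some fixed $j$, the event
\[
\mathcal E_j=\{\nu_{A_j}\text{ and }\nu_{A_j'}\text{ both have nonzero absolutely continuous parts}\}
\]
has positive probability.

Changing $\xi_j$ translates $\nu_{A_j}$ and leaves $\nu_{A_j'}$ unchanged. So $\mathcal E_j$ does not depend on $\xi_j$. Fix the other coefficients in $\mathcal E_j$, and let $p$ and $p'$ be the densities of the two absolutely continuous parts at $\xi_j=0$. Then
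\[
\iint\min\{p(y-t),p'(y)\}\,dy\,dt=\iint\min\{p(x),p'(y)\}\,dx\,dy>0 .
\]
Thus $\nu_{A_j}$ and $\nu_{A_j'}$ fail to be mutually singular for a set of $\xi_j$ of positive probability. On that set $\alpha$ is not a function of $Y$, so (b) fails.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{ap:main}

In this subsection, the constants in $\lesssim$ depend only on $(k,d,\tau)$.

\begin{lemma}\label{lem:shift}
For every density $p$, every $x\in\R^k$, and all $r'\ge r>0$,
\[
\int_{|v-x|\le r}o_p(v)\,dv\le5^k\int_{|v|\le r}o_p(v)\,dv
\qquad\text{and}\qquad O_p(r')\le10^kO_p(r).
\]
\end{lemma}

\begin{proof}
Let $E_\lambda=\{p>\lambda\}$. The first integral equals
\[
\int_0^\infty\vol\{(y,y')\in E_\lambda^2:|y'-y-x|\le r\}\,d\lambda .
\]
Partition $\R^k$ into cubes $Q$ of side $r$. The constraint links each cube to at most $5^k$ cubes, in either direction. By $ab\le(a^2+b^2)/2$, the integrand is at most $5^k\sum_Q\vol(E_\lambda\cap Q)^2$. This sum is at most the value of the integrand at $x=0$. For the second claim, cover $\{|v|\le r'\}$ by at most $(2r'/r)^k$ balls of radius $r$.
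\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\mu$ be the law of $(f_1(\alpha,\varepsilon_1),\alpha)$ on $\R^{k+d}$. It does not depend on $B$. For $\omega=(z,a)$, write $y_B(\omega)=z+Ba$. The map $y_B$ is $(1+d)$-Lipschitz.

We will define a number $\mathcal W$ from $\mu$ alone. We then show that $\mathcal W$ bounds the hidden variation, and that the self-overlap bounds $\mathcal W$.

\medskip\noindent
\textit{Step 1: the decomposition.}
Let $\kappa$ be the smallest power of two with $\kappa\ge1+d$. Let $r$ range over $\{1,\frac12,\dots,2h\}$. For each dyadic cube of side $\kappa r$ in $\R^{k+d}$, form the \textit{block} $P$ consisting of that cube and its neighbors. At a given $r$, each point lies in $3^{k+d}$ blocks.

Fix $(r,P)$ and $l\in\mathbb Z$. Start from the restriction $\mu|_P$. Visit the dyadic cubes $Q\subset P$ in increasing order of side, from $h$ to $\kappa r$. Whenever the current mass of $Q$ exceeds $2^l\side(Q)^k$, scale the measure on $Q$ down to that mass. Call the result $\mu_l$, and its total mass $M_l$. Let $\mathcal Q_l$ be the family of maximal cubes on which a scaling occurred.

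By construction, $\mu_l\le\mu|_P$. Each $Q\in\mathcal Q_l$ has $\mu_l$-mass exactly $2^l\side(Q)^k$, and $\mu_l=\mu|_P$ outside these cubes. Therefore
\begin{equation}\label{eq:cut}
\sum_{Q\in\mathcal Q_l}\side(Q)^k\le2^{-l}M_l,\qquad \mu\Big(P\setminus\bigcup\mathcal Q_l\Big)\le M_l .
\end{equation}
Later scalings only reduce mass, so every visited cube ends with mass at most $2^l\side(Q)^k$. Hence
\begin{equation}\label{eq:frost}
\mu_l\{\omega':|\omega'-\omega|\le t\}\lesssim2^lt^k\qquad\text{for all }\omega\text{ and all }t\ge h .
\end{equation}
Define
\[
w_{r,P,l}=r^{q-k}\,2^{-l}M_l^2,\qquad \mathcal W=\sum_{r,P,l}w_{r,P,l}.
\]
Since $M_l\lesssim\min\{\mu(P),2^lr^k\}$, we have $\sum_l2^{-l}M_l^2\lesssim r^k\mu(P)$. Thus $0<\mathcal W<\infty$.

\medskip\noindent
\textit{Step 2: $\mathcal W$ bounds the hidden variation.}
Let $\omega\sim\mu$, and let $\omega'$ be a conditionally independent copy given $Y$. We use only that the pair is exchangeable and that $|y_B(\omega)-y_B(\omega')|\le h$. Put $R=|a-a'|$. We claim that
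\begin{equation}\label{eq:hidden}
\E_B\E\big[R^q\,1\{R>h\}\big]\lesssim\mathcal W .
\end{equation}

If $r/2<R\le r$, then $|z-z'|\le h+dr\le\kappa r$. So $\omega$ and $\omega'$ lie in a common block at scale $r$. It therefore suffices to bound the probability of
\[
\mathcal E_{r,P}=\{\omega,\omega'\in P,\ R>r/2\}.
\]

For a point of $P$, let $\ell$ be the largest $l$ for which $\mathcal Q_l$ covers that point. This is well defined $\mu$-almost everywhere. Indeed, $\mathcal Q_l$ is empty for large $l$, and by \eqref{eq:cut} the uncovered mass tends to zero as $l\to-\infty$. Also by \eqref{eq:cut},
\[
\mu\{\omega\in P:\ell(\omega)=l\}\le M_{l+1}.
\]
By exchangeability, $\P(\mathcal E_{r,P})\le2\,\P(\mathcal E_{r,P},\ \ell(\omega')\ge\ell(\omega))$.

Fix $\omega=(z,a)$ with $\ell(\omega)=l$. On the last event, $\omega'$ lies in a cube $Q\in\mathcal Q_{l'}$ with $l'\ge l$. This cube contains a point whose trait coordinate is more than $r/2$ from $a$. Choose such a point $\omega_Q$ in every cube that has one, without reference to $B$. Since $\side(Q)\ge h$, the event forces
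\[
|y_B(\omega)-y_B(\omega_Q)|\le(2+d)\side(Q)
\]
for one of these cubes. By \eqref{eq:ball}, each such inequality has $\P_B$-probability $\lesssim(\side(Q)/r)^k$. Sum over the cubes using \eqref{eq:cut}, and integrate over $\omega\sim\mu$. This gives
\[
\E_B\P(\mathcal E_{r,P})\lesssim r^{-k}\sum_l\sum_{l'\ge l}M_{l+1}\,2^{-l'}M_{l'} .
\]
With $x_l=2^{-l/2}M_l$, the summand is $2^{(l+1-l')/2}x_{l+1}x_{l'}$. Apply the Cauchy--Schwarz inequality for each fixed value of $l'-l$. The double sum is then $\lesssim\sum_lx_l^2$. Multiplying by $r^q$ and summing over $(r,P)$ proves \eqref{eq:hidden}.

\medskip\noindent
\textit{Step 3: the image of $\mu_l$ is spread out.}
For all $\omega$ and $\omega'$,
\begin{equation}\label{eq:trans}
\P_B\big(|y_B(\omega)-y_B(\omega')|\le h\big)\lesssim\Big(\frac h{\max\{h,|\omega-\omega'|\}}\Big)^k .
\end{equation}
This is trivial if $|\omega-\omega'|\le2h$. Otherwise the event requires $|z-z'|\le h+d|a-a'|$, and hence $|a-a'|\ge|\omega-\omega'|/(2d)$. Then \eqref{eq:ball} applies.

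Discard the blocks of $\mu$-measure zero. Let $p_{r,P}$ and $p_{r,P,l}$ be the histograms of the images of $\mu|_P$ and $\mu_l$ under $y_B$. Their masses are $\mu(P)$ and $M_l$. By \eqref{eq:trans},
\[
\E_B\int p_{r,P,l}^2\lesssim\iint\max\{h,|\omega-\omega'|\}^{-k}\,\mu_l(d\omega)\mu_l(d\omega')\lesssim J\,2^lM_l .
\]
The last step applies \eqref{eq:frost} at each of the $O(J)$ dyadic distances between $h$ and $3\kappa r$. Consequently,
\begin{equation}\label{eq:Lambda}
\Lambda_{r,P,l}:=1+\frac{\int p_{r,P,l}^2}{2^lM_l}\qquad\text{satisfies}\qquad\E_B\Lambda_{r,P,l}\lesssim J .
\end{equation}

For $p\ge0$ and $\lambda>0$, the Cauchy--Schwarz inequality gives
\[
\Big(\int p\Big)^2\le\int\min\{p,\lambda\}\cdot\int p\max\{1,p/\lambda\}.
\]
Take $p=p_{r,P,l}$ and $\lambda=2^l$, and use $p_{r,P,l}\le p_{r,P}$. Writing $\Gamma(\lambda)=\int\min\{p_{r,P},\lambda\}$, we obtain
\begin{equation}\label{eq:Gamma}
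\Gamma(2^l)\ge M_l/\Lambda_{r,P,l}.
\end{equation}

\medskip\noindent
\textit{Step 4: the self-overlap bounds $\mathcal W$.}
The function $\Gamma(\lambda)=\int_0^\lambda\vol\{p_{r,P}>t\}\,dt$ is nondecreasing. Recall Hardy's inequality, $\int_0^\infty(\lambda^{-1}\int_0^\lambda\phi)^2d\lambda\le4\int_0^\infty\phi^2$. It yields
\begin{align*}
\sum_l2^{-l}\Gamma(2^l)^2
&\le2\int_0^\infty\frac{\Gamma(\lambda)^2}{\lambda^2}\,d\lambda
\le8\int_0^\infty\vol\{p_{r,P}>t\}^2\,dt\\
&=8\iint\min\{p_{r,P}(y),p_{r,P}(y+v)\}\,dy\,dv .
\end{align*}
The support of $p_{r,P}$ has diameter at most $\kappa'r$, where $\kappa'=3\kappa(1+d)+1$. So only $|v|\le\kappa'r$ contributes.

Now sum over $P$. A sum of minima is at most the minimum of the sums, and $\sum_Pp_{r,P}=3^{k+d}p_h$. By \eqref{eq:Gamma} and Lemma~\ref{lem:shift},
\[
\sum_{P,l}\frac{2^{-l}M_l^2}{\Lambda_{r,P,l}^2}\lesssim r^kO_{p_h}(\kappa'r)\lesssim r^kO_{p_h}(r).
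\]
Multiply by $r^{q-k}$ and sum over $r$. Let $\bar\Lambda=\mathcal W^{-1}\sum w_{r,P,l}\Lambda_{r,P,l}$. Jensen's inequality and \eqref{eq:Lambda} give
\begin{equation}\label{eq:obs}
S_q(p_h)\gtrsim\sum_{r,P,l}\frac{w_{r,P,l}}{\Lambda_{r,P,l}^2}\ge\frac{\mathcal W}{\bar\Lambda^2},\qquad\E_B\bar\Lambda\lesssim J .
\end{equation}

\medskip\noindent
\textit{Step 5: parts (i) and (ii).}
Every histogram has $o_{p_h}(v)\ge2^{-k}$ for $|v|\le h/2$. The term $r=2h$ therefore shows that $S_q(p_h)\gtrsim h^q$. By Proposition~\ref{prop:red},
\[
\Bias_q\le8h^q+8\,\E\big[R^q\,1\{R>h\}\big].
\]
By \eqref{eq:obs} and Jensen's inequality, $\mathcal W\lesssim J^2\E_BS_q(p_h)$. Together with \eqref{eq:hidden}, this proves (i).

For (ii), apply Markov's inequality to \eqref{eq:hidden} and to $\bar\Lambda$. With probability at least $1-\gamma$, both $\E[R^q1\{R>h\}]\lesssim\mathcal W/\gamma$ and $\bar\Lambda\lesssim J/\gamma$ hold. On this event, \eqref{eq:obs} gives $\Bias_q\lesssim\gamma^{-3}J^2S_q(p_h)$.

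\medskip\noindent
\textit{Step 6: part (iii).}
Choose $r\in\{1,\dots,2h\}$ with $r^qO_p(r)\ge S_q(p)/J$. Let $\alpha$ equal $0$ or $re_1$ with equal probabilities, where $e_1$ is the first unit vector. Let $f_1=\varepsilon_1$ have density $p$ and be independent of $\alpha$.

The density of $Y$ is $\frac12p(y)+\frac12p(y-v)$, where $v=rBe_1$ is uniform on $\{|v|\le\tau r\}$. We have
\[
V_q=r^q\int\frac{p(y)\,p(y-v)}{p(y)+p(y-v)}\,dy\ge\frac{r^q}2\,o_p(v).
\]
Proposition~\ref{prop:red} and Lemma~\ref{lem:shift} give $\E_B\Bias_q\gtrsim r^qO_p(\tau r)\gtrsim S_q(p)/J$.

Finally, $p_h\ge p/2$, so $S_q(p_h)\ge S_q(p)/2$. Also, $p_h$ is a convex combination of at most $2^k+1$ translates $p(\cdot-x_i)$. Hence $o_{p_h}(v)\le\sum_{i,j}o_p(v+x_i-x_j)$ for every $v$. Lemma~\ref{lem:shift} then gives $S_q(p_h)\lesssim S_q(p)$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:rates}}\label{ap:rates}

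\begin{proof}
By Proposition~\ref{prop:red}, we may replace $\Bias_q$ by $V_q$. In (i) and (ii), put $e=\min\{q,k-d\}$ and $\delta=2\sigma(1+|U|)$.

(i) Let $\hat\alpha$ be a measurable minimizer of $|Y-F(a)|$ over the cube. Then $V_q\le2^q\E|\hat\alpha-\alpha|^q$ and $|F(\hat\alpha)-F(\alpha)|\le\delta$.

Condition on $(\alpha,U)$, and let $r\in\{\delta,2\delta,4\delta,\dots\}$ with $r\le1$. Suppose that $\hat\alpha=\alpha+tu$ with $|u|=1$ and $t\in[r,2r]$. Then
\[
|\Phi(t,u)+Bu|\le\delta/r,\qquad\text{where}\quad\Phi(t,u)=\int_0^1Df(\alpha+xtu)u\,dx .
\]
Since $f$ is $C^2$, the map $\Phi$ is Lipschitz. The set of such $(t,u)$ has a $(\delta/r)$-net with $\lesssim(r/\delta)^{d-1}(1+r^2/\delta)$ points. Applying \eqref{eq:ball} at each net point gives
\[
\P_B(r\le|\hat\alpha-\alpha|\le2r)\lesssim(\delta/r)^{k-d+1}+r(\delta/r)^{k-d}.
\]

Multiply by $r^q$ and sum over $r$. The second terms total at most $\delta^e\sum_rr^{q+1-e}\lesssim\delta^e$. If $k-d\ge q$, the first terms total at most $\delta^{q+1}\sum_rr^{-1}\lesssim\delta^q$. Otherwise $q=2$ and $k-d=1$, and they total at most $\delta\sum_rr\lesssim\delta$. Errors below $\delta$ contribute at most $\min\{\delta,1\}^q\le\delta^e$. Finally, $\E\delta^e\lesssim\sigma^e$.

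(ii) Let $\Delta(y)$ be the distance from $y$ to $F([0,1]^d)$. Let $\tilde Y$ be uniform on the cell containing $Y$, so that $\tilde Y\sim p_h$ and $\Delta(\tilde Y)\le\delta$. Let $Z$ be an independent uniform vector on $\{|v|\le r\}$. Bound $\min\{p_h(y),p_h(y+v)\}$ by the density at whichever point has the larger $\Delta$. This gives
\[
O_{p_h}(r)\le2\,\P\big(\Delta(\tilde Y+Z)\le\Delta(\tilde Y)\big)\le2\,\P\big(\Delta(Y+Z)\le2\delta\big).
\]

Condition on $(\alpha,U)$ with $\delta\le r$. The last event requires $|Y+Z-F(a)|\lesssim\delta$ at some point $a$ of a grid of mesh $\delta$ in the cube. For each $a$, either \eqref{eq:ball} or the density of $Z$ bounds the probability over $(B,Z)$ by a constant times $\delta^k(r+|a-\alpha|)^{-k}$. Since $k>d$, the sum over the grid is $\lesssim(\delta/r)^{k-d}$.

Hence $\E_BO_{p_h}(r)\lesssim\min\{1,(\sigma/r)^e\}$. Multiplying by $r^q$ and summing over dyadic $r\le1$ proves (ii).

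(iii) Regard $\alpha'$ as a randomized estimator of $\alpha$ based on $Y$. The normal laws of $Y$ given $\alpha=a$ and given $\alpha=a+\sigma e_1$ have means within $O(\sigma)$ of each other. Their overlap is therefore bounded below. So the two conditional values of $\E|\alpha'-\alpha|$ sum to $\gtrsim\sigma$. Integrating over $a$ gives $V_1\gtrsim\sigma$, and $V_2\ge V_1^2$.

Let $k<d$. On some open set, $F$ has constant rank below $d$. By the constant rank theorem, $\alpha$ is not almost surely a function of $F(\alpha)$. Adding independent noise cannot reduce the expected conditional variance of any coordinate of $\alpha$. Hence $V_1\ge V_2\gtrsim1$.

Finally, let $F$ cross itself at $a,a'$. Choose neighborhoods $A,A'$ of these points at positive distance from each other. Their images meet transversally in a manifold of dimension $2d-k$. The $\sigma$-neighborhood of a small compact piece of this manifold has volume $\gtrsim\sigma^{2(k-d)}$. On that neighborhood, the densities of $\P(Y\in\cdot\,,\alpha\in A)$ and $\P(Y\in\cdot\,,\alpha\in A')$ are both $\gtrsim\sigma^{d-k}$. These two measures thus share mass $\gtrsim\sigma^{k-d}$. Every estimate is at distance $\gtrsim1$ from $A$ or from $A'$, so $V_q\gtrsim\sigma^{k-d}$.
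\end{proof}

\subsection{Proof of Proposition~\ref{prop:ci}}\label{ap:ci}

\begin{proof}
By Assumption~\ref{as:valid}, we may generate the experimental controls from independent draws of $(\alpha,\varepsilon_1)$ without changing the law of the data. For any unit $i$, write $Y_i$ for its value of $Y$, and $m_i=m(\alpha_i,Y_i)$. The estimation error is
\[
\frac1n\sum_jN_j(Y_{2,j}-m_j)+\Big(\frac1n\sum_im_i-\E[Y_2(0)]\Big)+\frac1n\sum_i(m_{j(i)}-m_i).
\]
Apply Hoeffding's inequality to the first term, conditionally on $B$ and on $(\alpha,Y,W)$ for all units. Apply it to the second term conditionally on $B$. With probability at least $1-2\gamma/3$, the sum of their absolute values is at most the first part of $H$.

Call control $i$ \textit{$u$-bad} if some observational unit $j$, treated or not, has $|\alpha_i-\alpha_j|>\lambda_u|Y_i-Y_j|$. This event does not involve selection. By \eqref{eq:ball}, its probability is at most $N(\tau\lambda_u)^{-k}=\gamma u^2/3$. By Markov's inequality, the share of $u$-bad controls exceeds $u$ with probability at most $\gamma u/3$. These probabilities sum to $\gamma/3$ over $u$.

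A bad control has $|m_{j(i)}-m_i|\le1$. Every other control has $|m_{j(i)}-m_i|\le\min\{1,L(1+\lambda_u)D_i\}$. This proves the coverage statement.

For the second statement, let $\nu_0=\P(Y\in\cdot\,,W=0)$. It is singular and has the same null sets as the law of $Y$. By the differentiation theorem for singular measures, $t^{-k}\nu_0\{y':|y'-y|\le t\}\to\infty$ as $t\to0$, for $\nu_0$-almost every $y$. Thus, for each $t>0$,
\[
\P(N^{1/k}D_i>t\mid Y_i=y)=\big(1-\nu_0\{y':|y'-y|\le tN^{-1/k}\}\big)^N\to0 .
\]
For each fixed $u$, the average inside the infimum therefore tends to zero in probability. So does the infimum.

For two distinct controls $i,i'$, we have
\[
\E\Big[n^{-2}\sum_jN_j^2\Big]\le n^{-1}+\P(|Y_i-Y_{i'}|\le D_i+D_{i'}).
\]
The right side tends to zero because $D_i\to0$ in probability and $Y$ has no atoms. Hence $H\to0$ in probability.
\end{proof}

\end{document}
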